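# Imputation and Independent Sampling Match Every Active Estimator of a Binary Classification Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Active semi-supervised methods fit a possibly misspecified classifier by imputing outcomes, sampling labels with unequal probabilities, and weighting the residuals. This recipe can be efficient when the imputation model is consistent. We ask whether another method can do better when no accurate imputation model can be learned. Consider any procedure that adaptively acquires $n$ labels from $N$ candidates. We prove that a single learning rule, trained on $O_\varepsilon(N^2/n)$ random labels, yields an augmented estimating equation whose variance constant is at most the normalized local risk of that procedure, up to an error of order $\varepsilon$. The comparison holds at once for all quadratic losses and all label probabilities bounded away from zero and one. It requires no smoothness, sparsity or bound on the feature dimension. Against unbiased procedures it holds in the positive semi-definite order. The order $N^2/n$ is optimal. As a consequence, at any fixed sampling fraction and over any class of outcome models, a two-batch algorithm nearly attains the minimax constant at all but a bounded number of dyadic budgets.

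## 1 Introduction

When features are plentiful and labels are costly, a common strategy has three parts. An imputation model predicts the missing outcomes, a sampling probability decides which outcomes to acquire, and inverse probability weights correct the imputation. Lee *et al.* [2024] developed this strategy for misspecified binary regression as the actively improved augmented estimating equation (AI-AEE). They showed that it improves on corrective weighting, in the positive semi-definite order, when the imputation model is correct. They left the case of an incorrect imputation model open.

That case is the usual one when the features are text, images or health records. The classical efficiency bound is then out of reach for imputation, and it does not tell us which method to use. An analyst could balance or match the sample, choose each query from all earlier answers, add higher-order corrections, or accept some bias. Estimating a few coefficients is often much easier than learning a function. Such methods might therefore exploit structure that no imputation model can learn.

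We show that any gain they achieve can also be achieved by imputation and independent sampling, and we determine how much training data this takes. The contributions are the following.

1. We prove a complete class theorem. Every active procedure is matched by an augmented estimating equation with a learned imputation model and a learned sampling probability. The leading constant is one, and the same learning rule serves all outcome models and all quadratic losses (Theorems 1 and 2).
2. We show that the training size needed for this conversion is of order $N^2/n$ in the worst case (Theorem 3). At a fixed sampling fraction, this is a constant multiple of the label budget.
3. We bound the minimax constant over an arbitrary class of outcome models above and below by a learning curve. A two-batch algorithm nearly attains it outside a set of dyadic budgets whose size is bounded independently of the class (Theorem 4).
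4. We show that metric entropy determines the budget at which the classical efficiency bound becomes attainable by any method (Theorem 5).

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the main results, Section 5 gives the algorithm, and Section 6 derives the minimax consequences. Section 7 discusses limitations. All proofs are in Section 8.

## 2 Related Works

### 2.1 Unbiased Active and Semi-Supervised Estimation

Augmented inverse probability weighting is due to Robins *et al.* [1994]. Farquhar *et al.* [2021] gave unbiased weights for sequential selection without replacement, and Lee *et al.* [2024] combined the two ideas. Related estimators appear in active inference [Zrnic and Candès, 2024; Wu *et al.*, 2026] and active testing [Ashouritaklimi *et al.*, 2026]. Optimal sampling probabilities for a given estimator are forms of Neyman allocation [Imberg *et al.*, 2020; Zhang *et al.*, 2021]. These works analyze or optimize a chosen family of methods. For standard randomized experiments, Spiess [2018] showed that exactly unbiased estimators are leave-one-out regression adjustments. That representation concerns a fixed design and does not cover biased estimators.

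### 2.2 Efficiency Bounds

Armstrong [2022] proved that arbitrary adaptive designs cannot improve on the optimized semiparametric bound. Kim *et al.* [2024] gave local minimax bounds for semi-supervised estimation. These bounds involve the true outcome regression, whether or not it can be learned.

Robins and Ritov [1997] showed that without smoothness the semiparametric bound is not uniformly attainable. The closest work is that of Mou *et al.* [2022]. For a fixed, known sampling probability, they bound the finite-sample risk of estimating a linear functional by the efficient variance plus a regression error, and they prove lower bounds that match up to constant factors. They name sharp constants and adaptive data collection as open directions. For noisy binary labels the constant is the whole question, since ignoring the unlabeled data loses only a constant factor. Li and Simchi-Levi [2026] obtain second-order lower bounds for unbiased estimators in non-anticipating experiments, on specially constructed families. Our comparison has the sharp leading constant, allows bias and access to the whole pool, and holds for each outcome model.

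### 2.3 Proof Techniques

We use the pinning idea that extra observations reduce posterior correlations [Montanari, 2008; Raghavendra and Tan, 2012], and the van Trees argument [Gill and Levit, 1995]. Lemma 2 is a one-sided, penalized relative of the cut-norm sampling bound of Rudelson and Vershynin [2007], and it follows their use of decoupling and symmetrization. Passing from priors to a single learner resembles the minimax proof of the hard-core lemma [Impagliazzo, 1995]. The counting argument in Theorem 5 is from Benedek and Itai [1991]. The main new step is Lemma 3, which bounds the Fisher information that any adaptive design can extract from an arbitrary mixture of outcome models.

## 3 Problem Setup

Let $z$ be a feature with distribution $P$ on any measurable space, and let $x=x(z)\in\mathbb R^p$ be the covariates of the working model. We treat $P$ as known, which represents abundant unlabeled data. Write $P[h]=\int h\,dP$ and $\|h\|_P^2=P[h^2]$. The binary outcome $y$ has unknown mean $m(z)$.

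With $g$ the logistic function, the target $\beta(m)$ solves
$$P[x\,g(x^{\mathrm T}\beta)]=\mu(m),\qquad \mu(m)=P[xm].\tag{1}$$
The working model need not be correct. Put $A_m=\{P[\dot g(x^{\mathrm T}\beta(m))xx^{\mathrm T}]\}^{-1}$.

**Assumption 1.** $1\le\|x\|\le B$ and $P[xx^{\mathrm T}]\succeq B^{-1}I$.

**Assumption 2.** $m$ belongs to $\mathcal M_\eta$, the set of all measurable functions with values in $[\eta,1-\eta]$, where $0<\eta<1/2$.

The lower bound on $\|x\|$ holds whenever the model has an intercept. Assumption 2 places no restriction on the shape of $m$. Throughout, $C$ denotes constants that depend only on $p$, $B$ and $\eta$.

For $m\in\mathcal M_{\eta/4}$, the logistic risk at $\beta$ is at least $\eta\|\beta\|/(4B^2)$, and at zero it is $\log2$. Thus $\beta(m)$ exists and is bounded. By the inverse function theorem, on this set
$$\begin{gathered}C^{-1}I\preceq A_m\preceq CI,\qquad \|A_{m'}-A_m\|\le C\|\mu(m')-\mu(m)\|,\\ \|\beta(m')-\beta(m)-A_m\{\mu(m')-\mu(m)\}\|\le C\|\mu(m')-\mu(m)\|^2.\end{gathered}\tag{2}$$

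Let $(z_i,y_i)$, $1\le i\le N$, be independent candidates. An **$(n,N)$-procedure** sees all the $z_i$ and an independent random seed. It requests labels one at a time by any measurable rule and returns any estimator $\tilde\beta$. Let $\delta_i$ indicate that $y_i$ is requested. The only constraint is that $\mathbf E_m\sum_i\delta_i\le n$ for all $m\in\mathcal M_{\eta/2}$. The case $N=n$ contains ordinary semi-supervised estimation.

Fix $0<\varepsilon\le\eta/4$ and integers $N\ge n\ge\varepsilon^{-7}$. Put $\zeta=(\varepsilon^3n)^{-1/2}$, so that $\zeta\le\varepsilon^2$. For $W\succeq0$, the **local risk** is
$$r(W,m)=\sup_{\|m'-m\|_\infty\le2\zeta}n\,\mathbf E_{m'}\big[\{\tilde\beta-\beta(m')\}^{\mathrm T}W\{\tilde\beta-\beta(m')\}\big].$$
As in classical efficiency theory, a neighborhood of radius proportional to $n^{-1/2}$ excludes superefficiency. Let $\mathcal W$ be the set of positive semi-definite matrices of trace one.

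**Remark 1.** $N$ counts only the points from which labels can be chosen. Suppose that a rule draws $n$ points from adaptively chosen densities, each at most $K$ relative to $P$. By rejection sampling it can be run on $2Kn$ candidates, except with probability $e^{-n/4}$.

## 4 Estimation

### 4.1 Augmented Estimator

A **plan** is a pair $(q,d)$ consisting of an imputation model $q\in\mathcal M_\eta$ and a sampling density $d$ with
$$P[d]=1,\qquad \varepsilon/C_0\le d\le\min(C_0,N/n).$$
The constant $C_0\ge1$ is fixed in Lemma 1. Label each candidate independently with probability $nd(z_i)/N$, and form
$$Q(\beta)=P[x\{q-g(x^{\mathrm T}\beta)\}]+\frac1n\sum_{i=1}^N\frac{\delta_i}{d(z_i)}x_i\{y_i-q(z_i)\}.\tag{3}$$
This is the AI-AEE with independent sampling and known $P$. It is unbiased for the population estimating function. Its covariance is at most $\Lambda/n$, and the corresponding sandwich matrix is $V$, where
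$$\Lambda(q,d;m)=P\Big[xx^{\mathrm T}\,\frac{m(1-m)+(m-q)^2}{d}\Big],\qquad V(q,d;m)=A_m\Lambda(q,d;m)A_m.$$
Note that $\Lambda$ is affine in $m$. An **$M$-learner** is a map from $M$ independent labeled points to a plan $(\hat q,\hat d)$.

### 4.2 Comparison with All Procedures

**Theorem 1.** *Let $M\ge\varepsilon^{-10}N^2/n$. For every $(n,N)$-procedure there is an $M$-learner such that, for all $m\in\mathcal M_\eta$ and all $W\in\mathcal W$,*
$$\operatorname{tr}\{W\,\mathbf E_mV(\hat q,\hat d;m)\}\le r(W,m)+C\varepsilon+\varepsilon^2r(I,m).$$

The learner depends on the procedure, but not on $m$ or $W$. Wherever the procedure performs well, for whatever reason, the learned plan performs as well. Neither of them needs to be close to the classical bound. For unbiased procedures no neighborhood is needed.

**Theorem 2.** *Let $M\ge\varepsilon^{-10}N^2/n$. Suppose that an $(n,N)$-procedure returns a square-integrable $T$ with $\mathbf E_mT=\mu(m)$ on $\mathcal M_{\eta/2}$, and let $\Gamma_m=n\operatorname{Cov}_m(T)$. There is an $M$-learner such that, for all $m\in\mathcal M_\eta$,*
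$$\mathbf E_m\Lambda(\hat q,\hat d;m)\preceq\Gamma_m+(C\varepsilon+\varepsilon^2\operatorname{tr}\Gamma_m)I.$$

Any unbiased estimate of the population estimating function at a fixed $\beta$ gives such a $T$, after adding a known vector. Theorem 3 of Lee *et al.* [2024] compares the AI-AEE with one competitor, under the same design and a correct imputation model. Theorem 2 allows every unbiased competitor and every design, and it does not require $\hat q$ to approach $m$.

The training size in both theorems has the optimal order in $n$ and $N$.

**Theorem 3.** *Let $x\equiv1$ and $\eta=1/4$, let $n$ be even, and let $N\ge64n$. There are a distribution $P$, a class $\mathcal M\subset\mathcal M_\eta$ and an $(n,N)$-procedure with $r(1,m)\le3+C\varepsilon$ on $\mathcal M$. The procedure also provides an unbiased $T$ with $16\Gamma_m\le3+C\varepsilon$ on $\mathcal M$. Yet every $M$-learner with $M\le N^2/(3000n)$ has $\mathbf E_mV=16\,\mathbf E_m\Lambda\ge3.6$ for some $m\in\mathcal M$.*

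Thus selection from a very large pool can outperform a plan trained on more labels than the pool contains. Theorem 1 gives the exact order of this advantage.

## 5 Subsampling Probability and Algorithm

### 5.1 Subsampling Probability

We use a capped and slightly regularized Neyman allocation.

**Lemma 1.** *For $q\in\mathcal M_\eta$ and $W\in\mathcal W$, let*
$$u=\{q(1-q)\,x^{\mathrm T}A_q(W+\varepsilon^2I)A_qx\}^{1/2},\qquad d=\min(N/n,\kappa u),$$
*where $\kappa$ is the least number for which $P[d]=1$. If $C_0$ is a large enough constant, then $(q,d)$ is a plan. For every $d'$ with $0\le d'\le N/n$ and $P[d']\le1$,*
$$P[d'u^2/d^2]\le P[u^2/d]\le P[u^2/d'].\tag{4}$$
*The same holds with $I$ in place of $A_q$.*

For $W=I/p$ the regularization has no effect. Denote this density by $d_q$. It satisfies $d_q\ge1/C$, and
$$V^*(m)=\operatorname{tr}V(m,d_m;m)$$
is the classical A-optimal efficiency bound.

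### 5.2 Two-Batch Algorithm

**Algorithm 1.** The input is an $n_0$-learner with $n_0\le\varepsilon^7n$.

1. Label the first $n_0$ candidates and compute $(\hat q,\hat d)$.
2. Label each remaining candidate independently with probability $(n-n_0)\hat d(z_i)/(N-n_0)$.
3. Form (3) from the remaining candidates, with $n-n_0$ in place of $n$. Write it as $\hat\mu-P[xg(x^{\mathrm T}\beta)]$. Return its root if $\hat\mu\in\mu(\mathcal M_{\eta/4})$, and zero otherwise.

**Proposition 1.** *Algorithm 1 is an $(n,N)$-procedure. For all $m\in\mathcal M_\eta$ and $W\in\mathcal W$, its local risk is at most $\operatorname{tr}\{W\mathbf E_mV(\hat q,\hat d;m)\}+C\varepsilon$.*

The pilot is charged to the budget here. Fix $N/n$ and $\varepsilon$. Whatever normalized risks some method attains with $n$ labels, Algorithm 1 attains them, up to the error in Theorem 1, at every budget beyond a constant multiple of $n$.

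## 6 Minimax Consequences

Fix an integer $K=N/n$ and any nonempty class $\mathcal M\subset\mathcal M_\eta$. Let $R_n$ be the infimum of $\sup_{m\in\mathcal M}r(I,m)$ over all $(n,N)$-procedures. Let $R_n^{ai}$ be the same infimum over instances of Algorithm 1. Define the learning curve
$$\mathcal L_M=\inf_{M\text{-learners}}\ \sup_{m\in\mathcal M}\mathbf E_m\operatorname{tr}V(\hat q,\hat d;m).$$

**Theorem 4.** *For all $n\ge\varepsilon^{-7}$,*
$$\mathcal L_{\lceil\varepsilon^{-10}K^2n\rceil}-C\varepsilon\le R_n\le R_n^{ai}\le\mathcal L_{\lfloor\varepsilon^7n\rfloor}+C\varepsilon.$$
*Moreover, $R_n^{ai}\le R_n+C\varepsilon$ for all but at most $C\varepsilon^{-1}\log(K/\varepsilon)$ of the budgets $n=2^j\ge\varepsilon^{-7}$.*

The second statement compares methods at the same budget. The bound on the number of exceptions is the same for every class, however complex.

Let $H(s)$ be the logarithm of the smallest size of an $s$-net of $\mathcal M$ in $\|\cdot\|_P$, with centers in $\mathcal M$.

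**Theorem 5.** *If some procedure has $r(I,m)\le V^*(m)+\varepsilon$ on $\mathcal M$, then $H(C\sqrt\varepsilon)\le C\varepsilon^{-10}K^2n$. Conversely, if $n\ge\varepsilon^{-9}\{1+H(\varepsilon)\}$, then an instance of Algorithm 1 has $r(I,m)\le V^*(m)+C\varepsilon$ on $\mathcal M$.*

When the classical bound is unattainable, the next result can identify the constant that replaces it.

**Proposition 2.** *Let $\bar m\in\mathcal M_\eta$. Suppose that $m_1,\dots,m_J\in\mathcal M$ satisfy $\mu(m_j)=\mu(\bar m)$ and $P[(m_j-\bar m)(m_k-\bar m)]\le\varepsilon^2$ for $j\ne k$. If $J\ge\varepsilon^{-2}2^M$ with $M=\lceil\varepsilon^{-10}K^2n\rceil$, then $R_n\ge V^*(\bar m)-C\varepsilon$.*

**Example.** Let $z=(x,w)$, where $w$ is standard normal in $\mathbb R^D$ and independent of $x$. Let $\mathcal M$ consist of the functions $m_\theta=F(x,\theta^{\mathrm T}w)$, $\|\theta\|=1$, for a fixed Lipschitz $F$ with values in $[\eta,1-\eta]$. Put $\bar m=\mathbf E(m_\theta\mid x)$.

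By the Hermite expansion, the inner product in Proposition 2 is at most $|\theta^{\mathrm T}\theta'|$. There are exponentially many nearly orthogonal unit vectors. Hence, for large $D/n$, $R_n$ is within $C\varepsilon$ of $V^*(\bar m)$, the value attained by ignoring $w$. For small $D/n$, Theorem 5 shows that the bound $V^*(m_\theta)$ is attained within $C\varepsilon$.

## 7 Conclusion and Limitations

At a fixed sampling fraction, imputation with independent sampling matches every active method, up to a constant factor in the sample size at which the gains appear. The search for better estimators and designs therefore reduces to the problem of learning a plan.

The learner in Theorem 1 comes from a minimax argument, and we make no claim about its running time. We have not optimized the powers of $\varepsilon$, so the bounds are not numerical guidance. The working model has fixed dimension, $P$ is known, and the target is the population coefficient. The constants deteriorate as $\eta\to0$, which leaves deterministic labels and very rare events open.

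## 8 Supplementary Material

### 8.1 Proof of Lemma 1

By (2) and Assumption 1, $\varepsilon/C\le u\le C$ and $P[u]\ge P[u^2]/C\ge1/C$. Since $\kappa\ge1/P[u]$, we have $d\ge\varepsilon/C$. When $W=I/p$, the same argument gives $d\ge1/C$. If $N/n\ge\sup u/P[u]$, then $d=u/P[u]\le C$. Otherwise $d\le N/n\le C$.

The function $u^2/d^2-\kappa^{-2}$ is nonnegative and vanishes unless $d=N/n$. Hence $P[(d'-d)u^2/d^2]\le0$, which is the first inequality in (4). The second follows from $1/d'\ge2/d-d'/d^2$. ∎

### 8.2 Quadratic Forms on a Random Subset

**Lemma 2.** *Let $\Omega$ be a symmetric $\ell\times\ell$ matrix with zero diagonal and $\Omega\preceq\tau I$, where $\tau>0$. Let $R$ contain each index independently with probability $\rho>0$. Then*
$$\mathbf E\max_b\{b^{\mathrm T}\Omega b-8\rho\tau\|b\|^2\}\le9\rho\|\Omega\|_F^2/\tau,$$
*where $b$ ranges over the vectors in $[-1,1]^\ell$ supported on $R$.*

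*Proof.* For a matrix $U$ and $\lambda,\kappa>0$, let
$$\Psi(U;\lambda,\kappa)=\max_{\|u\|_\infty,\|v\|_\infty\le1}\{u^{\mathrm T}Uv-\lambda\|u\|^2-\kappa\|v\|^2\}.$$
Let $U_R$ keep each row of $U$ independently with probability $\rho$. We first show that
$$\mathbf E\Psi(U_R;\lambda,2\kappa)\le\Psi(\rho U;\rho\lambda,\kappa)+\rho\|U\|_F^2/\kappa.\tag{5}$$

Write $U_i$ for the rows and $\chi_i$ for their indicators. The function $\phi(s)=\max_{|a|\le1}(as-\lambda a^2)$ is 1-Lipschitz. After maximizing over $u$, the left side of (5) exceeds $\Psi(\rho U;\rho\lambda,\kappa)$ by at most
$$\mathbf E\max_v\Big\{\sum_i(\chi_i-\rho)\phi(U_iv)-\kappa\|v\|^2\Big\}\le2\,\mathbf E\max_v\Big\{\sum_i\sigma_i\chi_i\phi(U_iv)-\frac\kappa2\|v\|^2\Big\}.$$
This inequality is symmetrization, with independent random signs $\sigma_i$. For any bounded function $G$,
$$\mathbf E_\sigma\sup_v\{G(v)+\sigma\phi(U_iv)\}\le\tfrac12\sup_{v,v'}\{G(v)+G(v')+|U_i(v-v')|\}=\mathbf E_\sigma\sup_v\{G(v)+\sigma U_iv\}.$$
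We may therefore remove $\phi$ one index at a time. Maximizing over all real $v$ then gives $\mathbf E\|\sum_i\sigma_i\chi_iU_i\|^2/\kappa=\rho\|U\|_F^2/\kappa$, which proves (5).

Now sample both the rows and the columns of $U$, independently, and call the result $U'$. Applying (5) to the rows and then to the columns gives
$$\mathbf E\Psi(U';\lambda,\lambda)\le\Psi(\rho^2U;\rho\lambda/2,\rho\lambda/2)+4\rho^2\|U\|_F^2/\lambda.\tag{6}$$
The first term on the right is zero if $\lambda\ge\rho\|U\|$.

Form $\Omega'$ by raising to $-\tau$ all eigenvalues of $\Omega$ below $-\tau$. Then $\Omega'\succeq\Omega$, $\|\Omega'\|\le\tau$ and $\|\Omega'\|_F\le\|\Omega\|_F$. The diagonal of $\Omega'$ is that of $\Omega'-\Omega$, so it is nonnegative. Its sum is at most $\|\Omega\|_F^2/(4\tau)$, because $(s-\tau)_+\le s^2/(4\tau)$. The diagonal thus contributes at most $\rho\|\Omega\|_F^2/(4\tau)$ to the expected maximum.

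The off-diagonal part $\Omega''$ has norm at most $2\tau$. Put $\lambda=2\rho\tau$. For a uniformly random partition $(I_1,I_2)$ of the indices,
$$b^{\mathrm T}\Omega''b-4\lambda\|b\|^2=4\,\mathbf E\{b_{I_1}^{\mathrm T}\Omega''_{I_1I_2}b_{I_2}-\lambda\|b_{I_1}\|^2-\lambda\|b_{I_2}\|^2\}.$$
Given the partition, $R\cap I_1$ and $R\cap I_2$ are independent. By (6), the expected maximum of the left side is at most $8\rho\|\Omega\|_F^2/\tau$. ∎

### 8.3 Information in an Adaptive Sample

The *transcript* of a procedure consists of its seed, the $N$ features and the requested labels.

**Lemma 3.** *Let $f$ be an unobserved random element of $\mathcal M_{\eta/2}$ with finitely many values. Let $f_j$ be its posterior mean given $j$ labeled points drawn independently under $f$. Fix $\bar f\in\mathcal M_{\eta/2}$, a function $h$ with $|h|\le1$, and $0<\alpha\le1/2$. Put $L=\lceil N/\alpha\rceil$ and $\Delta=\mathbf E\|f_{2L}-\bar f\|_P^2$.*

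*Run an $(n,N)$-procedure on labels with mean $f+th$. The Fisher information about $t$ in its transcript, at $t=0$, is at most*
$$\mathbf E\sum_{i=1}^N\delta_i\frac{h^2}{\bar f(1-\bar f)}(z_i)+C\Big(\alpha n+\frac{N\Delta}{\alpha}\Big).$$

*Proof.* By orthogonality of martingale increments, there is an $\ell\in\{L+1,\dots,2L\}$ with
$$\mathbf E\|f_{\ell-1}-f_{\ell-2}\|_P^2\le\Delta/L,\qquad \mathbf E\|f_{\ell-1}-\bar f\|_P^2\le\Delta.\tag{7}$$
Regard the candidates as the first $N$ members of a labeled sample $\mathcal E$ of size $\ell$ drawn under $f$.

Let $w_i=f(z_i)^{y_i}\{1-f(z_i)\}^{1-y_i}$ and $s_i=(2y_i-1)/w_i$. Let $b_i=\delta_ih(z_i)$, with $b_i=0$ for $i>N$. For fixed $f$, the likelihood of the transcript is the product of the requested $w_i$. The score of the mixture is therefore $\mathbf E(\sum_ib_is_i\mid\text{transcript})$. The transcript is a function of $\mathcal E$ and the seed. By Jensen's inequality, the information is at most
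$$\mathbf E\Big(\sum_ib_i\xi_i\Big)^2,\qquad \xi_i=\mathbf E(s_i\mid\mathcal E).$$

*Diagonal terms.* Let $f_{-i}$ be the posterior mean of $f$ given the other $\ell-1$ points. By Bayes' rule, $\xi_i=1/f_{-i}(z_i)$ if $y_i=1$, and $\xi_i=-1/\{1-f_{-i}(z_i)\}$ otherwise. Whether $y_i$ is requested does not depend on its value. Hence
$$\mathbf Eb_i^2\xi_i^2=\mathbf E\frac{b_i^2}{f_{-i}(1-f_{-i})(z_i)}\le\mathbf E\frac{b_i^2}{\bar f(1-\bar f)(z_i)}+C\,\mathbf E\,\delta_i|f_{-i}-\bar f|(z_i).$$
By (7), the last term is at most $C(\alpha\mathbf E\delta_i+\Delta/\alpha)$. Summing over $i\le N$ gives an expression of the stated form.

*Off-diagonal terms.* For $i\ne j$ we have $\mathbf Eb_ib_js_is_j=0$. To see this, fix $f$, the seed, the features and all other labels. Either neither label is requested, or the same one, say $y_i$, is requested first for all values of $(y_i,y_j)$. In the second case $b_is_ib_j$ does not involve $y_j$, while $s_j$ has mean zero. Consequently
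$$\sum_{i\ne j}\mathbf Eb_ib_j\xi_i\xi_j=\mathbf E\,b^{\mathrm T}\Omega b,\qquad \Omega_{ij}=-\operatorname{Cov}(s_i,s_j\mid\mathcal E)\,1\{i\ne j\}.$$
A covariance matrix is positive semi-definite and $|s_i|\le2/\eta$. Thus $\Omega\preceq\tau I$ with $\tau=4/\eta^2$.

Let $\langle\cdot\rangle$ denote posterior expectation given points $3,\dots,\ell$. Let $k(z_1,z_2)$ be the covariance of $f(z_1)$ and $f(z_2)$ under this posterior. Bayes' rule gives
$$\operatorname{Cov}(s_1,s_2\mid\mathcal E)=(2y_1-1)(2y_2-1)\frac{\langle w_1w_2\rangle-\langle w_1\rangle\langle w_2\rangle}{\langle w_1w_2\rangle^2}=\frac{k(z_1,z_2)}{\langle w_1w_2\rangle^2}.$$
Adding point 2 changes the posterior mean at $z_1$ by $\pm k(z_1,z_2)/\langle w_2\rangle$. So (7) implies $\mathbf Ek(z_1,z_2)^2\le\Delta/L$. By exchangeability, $\mathbf E\|\Omega\|_F^2\le C\ell\Delta$.

Permuting the points of $\mathcal E$ permutes the rows and columns of $\Omega$. The block on the first $N$ indices therefore has the same law as the block on a uniformly random $N$-subset, up to ordering. Put $\rho=2N/\ell\le2\alpha$. By Chebyshev's inequality, the set $R$ in Lemma 2 has at least $N$ elements with probability at least $1/2$. The maximum in that lemma is nonnegative and increases with $R$. It also covers every possible value of $b$, however the procedure chooses it. Thus
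$$\mathbf E\,b^{\mathrm T}\Omega b\le8\rho\tau\,\mathbf E\|b\|^2+18\rho\,\mathbf E\|\Omega\|_F^2/\tau\le C(\alpha n+N\Delta).\qquad∎$$

### 8.4 Proof of Theorem 1

We may restrict attention to those $m$ with $r(I,m)<\infty$. Let $\mathcal W_0\subset\mathcal W$ be an $\varepsilon^2$-net in operator norm with $\log|\mathcal W_0|\le C/\varepsilon$. Fix a prior on finitely many pairs $(m,W)$ with $W\in\mathcal W_0$. In Steps 1 to 5 we construct a learner $(q,d)$ such that
$$\mathbf E\operatorname{tr}\{WV(q,d;m)\}\le\mathbf E\,r(W,m)+C\varepsilon.\tag{8}$$

*Step 1: a flat stretch of the learning curve.* Draw $(m,W)$ from the prior, and then draw a sequence of independent labeled points under $m$. Let $\mathcal D_k$ denote the first $k$ points, and let $q_k=\mathbf E(m\mid\mathcal D_k)$. With $\mathrm{MI}$ denoting mutual information, both terms of
$$\Phi_k=\mathbf E\|q_k\|_P^2+\mathrm{MI}(W;\mathcal D_k)$$
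are nondecreasing in $k$, and $0\le\Phi_k\le C/\varepsilon$.

Put $L=\lceil N/\varepsilon^3\rceil$. At least $M/(4L+2)$ consecutive blocks of length $2L+1$ start in $[M/2,M]$. Hence some $k\in[M/2,M]$ satisfies
$$\gamma:=\Phi_{k+2L+1}-\Phi_k\le\frac{CL}{\varepsilon M}\le C\varepsilon^6\frac nN.$$
Write $q=q_k$ and $q^+=\mathbf E(m\mid W,\mathcal D_{k+2L})$. Then
$$\mathbf E\|q^+-q\|_P^2\le\gamma,\qquad \mathrm{MI}(W;\mathcal D_{k+N}\mid\mathcal D_k)\le\gamma.\tag{9}$$
The second bound is the chain rule. For the first, split the left side orthogonally into $\mathbf E\|q^+-q_{k+2L}\|_P^2$ and $\mathbf E\|q_{k+2L}-q_k\|_P^2$. By Pinsker's inequality, the former is at most the information about $W$ added by point $k+2L+1$. The latter is an increment of the first term of $\Phi$.

The posterior mean $\mu(q)$ has no larger mean squared error than the sample mean of $xy$. Thus
$$\mathbf E\|\mu(m)-\mu(q)\|^2\le C/M\le C\varepsilon^{10}/n.\tag{10}$$

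*Step 2: the learner.* Let $\bar W=\mathbf E(W\mid\mathcal D_k)$, and take $u$ and $d$ from Lemma 1 applied to $(q,\bar W)$. The plan $(q,d)$ is a function of $\mathcal D_k$. Define
$$c=\frac{q(1-q)A_qx}{d},\qquad V_0=V(q,d;q)=A_qP[xc^{\mathrm T}],\qquad v=\mathbf E\operatorname{tr}(WV_0).$$
Both $\|c\|$ and $\|V_0\|$ are at most $C/\varepsilon$. Also $P[u^2/d]=\operatorname{tr}(\bar WV_0)+\varepsilon^2\operatorname{tr}V_0$. Together with (4) for $d'=1$, this gives
$$\mathbf EP[u^2/d]\le v+C\varepsilon,\qquad v\le C.\tag{11}$$

On the left side of (8), replace $A_m$ by $A_q$. By (2) and (10), this costs at most $C\varepsilon$. The resulting expression is affine in $m$, so we may replace $m$ by $q^+$. Replacing $q^+$ by $q$ then costs at most $C\sqrt\gamma/\varepsilon$. The left side of (8) is therefore at most $v+C\varepsilon$. It remains to prove that $\mathbf Er(W,m)\ge v-C\varepsilon$.

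*Step 3: a local perturbation.* Let $t\in\mathbb R^p$ be independent of everything above. Give it independent coordinates with density $a^{-1}\cos^2\{\pi s/(2a)\}$ on $[-a,a]$. Choose $a=\varepsilon\zeta/C$ so that $|t^{\mathrm T}c|\le\zeta$. The score $S_0$ of this density has covariance $\pi^2a^{-2}I\preceq C\varepsilon nI$. Set
$$m_t=\zeta+(1-2\zeta)m+t^{\mathrm T}c,\qquad q_t=\zeta+(1-2\zeta)q+t^{\mathrm T}c.$$
These are uniformly within $2\zeta$ of $m$ and $q$, respectively.

For points $k+1,\dots,k+2L$, replace the label $y$ by a new Bernoulli variable with mean $\zeta+(1-2\zeta)y+t^{\mathrm T}c(z)$, which lies in $[0,1]$. Given $(m,W,\mathcal D_k,t)$, the modified points are an independent sample under $m_t$. Run the procedure on the first $N$ of them.

*Step 4: the information bound.* Condition on $(\mathcal D_k,W,t)$, integrate out $m$, and let $S_1$ be the score of the transcript with respect to $t$. Apply Lemma 3 with $f=m_t$, $\bar f=q_t$ and $\alpha=\varepsilon^3$. The modified points are a randomization of the original ones, so Jensen's inequality and (9) give $\mathbf E\Delta\le\gamma$.

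Take $h=\varepsilon e_j^{\mathrm T}c/C$ for each unit eigenvector $e_j$ of $W$. Rescale and sum the resulting bounds, with the eigenvalues as weights. We obtain
$$\mathbf ES_1^{\mathrm T}WS_1\le(1+C\zeta)\,\mathbf EF(W)+C\varepsilon^{-2}(\varepsilon^3n+N\gamma/\varepsilon^3),\tag{12}$$
where
$$F(W)=\sum_{i=1}^N\delta_i\frac{c^{\mathrm T}Wc}{q(1-q)}(z_i)$$
and the sum is over the candidates. The last term in (12) is at most $C\varepsilon n$.

The design may be correlated with $W$, because the labels carry information about it. Let $W'$ be drawn from the law of $W$ given $\mathcal D_k$, independently of everything else. By (9) and data processing, the relative entropy of $(\mathcal D_k,\text{transcript},W)$ with respect to $(\mathcal D_k,\text{transcript},W')$ is at most $\gamma$. We also have $0\le F\le F_0:=CN/\varepsilon^2$. The variational formula for relative entropy and convexity of the exponential give
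$$\frac{\varepsilon}{F_0}\mathbf EF(W)\le\gamma+\log\mathbf Ee^{\varepsilon F(W')/F_0}\le\gamma+\frac{e^\varepsilon-1}{F_0}\mathbf EF(W').$$
Since $F$ is linear, it follows that $\mathbf EF(W)\le(1+\varepsilon)\mathbf EF(\bar W)+C\varepsilon n$.

Define $d'(z)=n^{-1}\sum_i\Pr(\delta_i=1\mid z_i=z,\mathcal D_k)$. Then $0\le d'\le N/n$ and $P[d']\le1$. By (4) and (11),
$$\mathbf EF(\bar W)\le n\,\mathbf EP[d'u^2/d^2]\le n(v+C\varepsilon).$$
The score $S_1$ has mean zero given $(\mathcal D_k,W,t)$. Hence $S=S_0+S_1$ satisfies
$$\mathbf ES^{\mathrm T}WS\le n(v+C\varepsilon).\tag{13}$$

*Step 5: the risk bound.* Let $e=\tilde\beta-\beta(q_t)$. The likelihood is a polynomial in $t$ with bounded coefficients, and the density of $t$ vanishes on the boundary. Integration by parts therefore gives
$$\mathbf E(eS^{\mathrm T}\mid\mathcal D_k,W)=\mathbf E(A_{q_t}\mid\mathcal D_k)\,P[xc^{\mathrm T}].$$
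This is within $C\zeta/\varepsilon\le C\varepsilon$ of $V_0$. Completing the square and using (13),
$$n\,\mathbf Ee^{\mathrm T}We\ge2\,\mathbf Ee^{\mathrm T}WS-n^{-1}\mathbf ES^{\mathrm T}WS\ge v-C\varepsilon.$$
By (2) and (10), $n\mathbf E\|\beta(m_t)-\beta(q_t)\|^2\le C\varepsilon^{10}$. Since $m_t$ lies in the neighborhood defining $r(W,m)$, the triangle inequality gives
$$(n\,\mathbf Ee^{\mathrm T}We)^{1/2}\le\{\mathbf Er(W,m)\}^{1/2}+C\varepsilon^5.$$
As $v\le C$, we conclude that $\mathbf Er(W,m)\ge v-C\varepsilon$. This proves (8).

*Step 6: one learner for all $m$ and $W$.* View a learner as a pair of functions of the training sample and $z$. Give the features the law $P$ and the training labels the uniform law. Up to null sets, the learners form a bounded, closed, convex subset of the resulting $L^2$ space. This set is weakly compact.

The function $(y-q)^2/d$ is jointly convex in $(q,d)$, and it is Lipschitz on the permitted range. So $\operatorname{tr}\{W\mathbf E_mV(\hat q,\hat d;m)\}$ is convex and continuous in the learner, and hence weakly lower semicontinuous.

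For any finite set of pairs $(m,W)$ with $W\in\mathcal W_0$, apply the minimax theorem [Fan, 1953] to (8). It gives one learner with
$$\operatorname{tr}\{W\mathbf E_mV(\hat q,\hat d;m)\}\le r(W,m)+C\varepsilon$$
for all pairs in that set. By the finite intersection property, one learner satisfies this for all $m$ and all $W\in\mathcal W_0$.

Finally, moving $W$ by $\varepsilon^2$ in operator norm changes the left side by at most $C\varepsilon$. It changes $r(W,m)$ by at most $\varepsilon^2r(I,m)$. ∎

### 8.5 Proof of Theorem 2

Repeat Section 8.4 with $\beta(m)$, $A_m$, $\tilde\beta$ and $r(W,m)$ replaced by $\mu(m)$, $I$, $T$ and $\operatorname{tr}(W\Gamma_m)$. Omit the perturbation in Step 3, so that $\zeta=0$, $t=0$ and $S_0=0$. Let $S$ be the score at zero of the mixture family $m+t^{\mathrm T}c$.

Differentiating the identity $\mathbf E_{m+t^{\mathrm T}c}T=\mu(m)+P[xc^{\mathrm T}]t$ gives $\mathbf E(eS^{\mathrm T}\mid\mathcal D_k,W)=V_0$. This replaces the integration by parts in Step 5. The other steps are unchanged. The resulting inequality for all $W\in\mathcal W$ is the stated matrix inequality. ∎

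### 8.6 Proof of Theorem 3

We use antithetic pairs. Let $D=\lfloor N^2/(64n)\rfloor\ge N$, and let $P$ be uniform on $\{1,\dots,D\}\times\{\pm1\}$. Let $\mathcal M$ consist of the functions
$$m_\theta(j,s)=\tfrac12+\tfrac14s\theta_j,\qquad\theta\in\{\pm1\}^D.$$
For each of them, $\beta=0$ and $A=4$.

Call $j$ complete if both $(j,1)$ and $(j,-1)$ occur among the candidates. Looking for one in each half of the pool shows that this has probability at least
$$\big(1-e^{-\lfloor N/2\rfloor/(2D)}\big)^2\ge N^2/(25D^2).$$
The expected number of complete indices is thus at least $2n$. Their indicators are increasing functions of disjoint sets of occupancy counts. They are therefore negatively associated and obey the Chernoff bound [Dubhashi and Ranjan, 1998]. So at least $n/2$ indices are complete, except with probability at most $e^{-n/2}$.

If there are enough complete indices, choose $n/2$ of them uniformly and label one copy of each of their two points. Otherwise label only the first candidate. Let $T$ be the average of the requested labels. By symmetry, $T$ is unbiased for $\mu(m')$ for every $m'$, conditionally on either case. Let $\tilde\beta$ be the logit of $T$ after clipping to $[1/4,3/4]$.

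Suppose that $\|m'-m_\theta\|_\infty\le2\zeta$ and that the first case holds. Given the selected points, $T$ has variance at most $(3/16+2\zeta)/n$. Its conditional mean averages a simple random sample of $n/2$ numbers within $2\zeta$ of $1/2$, so it has variance at most $8\zeta^2/n$. Including the exceptional case, we get $n\operatorname{Var}(T)\le3/16+C\varepsilon$. The fourth central moment of $T$ is at most $C/n^2$. A Taylor expansion of the logit gives $r(1,m_\theta)\le3+C\varepsilon$.

Now take $\theta$ uniform and consider any $M$-learner. Let $U$ be the set of points whose index $j$ is absent from the training sample. Then $P(U)\ge1-M/D$, and on $U$ the posterior mean of $y$ is $1/2$. By the Cauchy–Schwarz inequality and $P[\hat d]=1$,
$$\mathbf EV(\hat q,\hat d;m_\theta)\ge4\,\mathbf EP[1_U/\hat d]\ge4(1-M/D)^2.$$
If $M\le N^2/(3000n)$, then $M\le D/20$ and the right side exceeds $3.6$. ∎

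### 8.7 Proof of Proposition 1

The sampling probabilities are at most one, because $(n-n_0)/(N-n_0)\le n/N$. The expected number of labels is $n$.

Fix $m'$ with $\|m'-m\|_\infty\le2\zeta$ and condition on the pilot. Then $\hat\mu-\mu(m')$ is a sum of independent centered vectors. Its covariance is at most $\Lambda(\hat q,\hat d;m')/(n-n_0)$. Since $\hat d\ge\varepsilon/C_0$, its fourth moment is at most $C(\varepsilon n)^{-2}$.

The set $\mu(\mathcal M_{\eta/4})$ contains a ball of radius $1/C$ about $\mu(m')$, as one sees by adding small linear functions of $x$ to $m'$. Together with (2) and the boundedness of $\tilde\beta$, this shows that in all cases
$$\|\tilde\beta-\beta(m')-A_{m'}\{\hat\mu-\mu(m')\}\|\le C\|\hat\mu-\mu(m')\|^2.$$
Since $n\ge\varepsilon^{-7}$ and $\|V\|\le C/\varepsilon$, the normalized risk at $m'$ is at most $\operatorname{tr}\{W\mathbf E_{m'}V(\hat q,\hat d;m')\}+C\varepsilon$.

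Replacing $m'$ by $m$ inside $V$ costs at most $C\zeta/\varepsilon\le C\varepsilon$. By Pinsker's inequality, the laws of the pilot under $m$ and $m'$ are within $C\zeta\sqrt{n_0}\le C\varepsilon^2$ in total variation. Replacing $\mathbf E_{m'}$ by $\mathbf E_m$ therefore also costs at most $C\varepsilon$. ∎

### 8.8 Proofs for Section 6

*Proof of Theorem 4.* The sequence $\mathcal L_M$ is nonincreasing, and the plan $(1/2,1)$ shows that $\mathcal L_M\le C$. Proposition 1 gives the upper bound, so $R_n\le C$. Theorem 1 with $W=I/p$ then gives the lower bound.

Let $s=\lceil\log_2(\varepsilon^{-10}K^2)\rceil$. At $n=2^j$, the two values of $\mathcal L$ in the theorem differ by at most $\mathcal L_{\lfloor2^{j-s}\rfloor}-\mathcal L_{2^{j+s}}$. By telescoping, these differences sum over $j$ to at most $Cs$. At most $Cs/\varepsilon$ of them exceed $\varepsilon$. ∎

For the remaining proofs we need two facts. First, for every plan $(q,d)$ and every $m\in\mathcal M_\eta$,
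$$\operatorname{tr}V(q,d;m)\ge V^*(m)+\|q-m\|_P^2/C,\qquad \operatorname{tr}V(q,d_q;m)\le V^*(m)+C\|q-m\|_P.\tag{14}$$
The first inequality follows from the definition of $\Lambda$, from (4), and from $d\le C_0$. For the second, note that when $d\ge1/C$, the quantity $\operatorname{tr}V(q,d;m)$ is Lipschitz in $q$ and in $m$. Combine this with the inequality $\operatorname{tr}V(q,d_q;q)\le\operatorname{tr}V(q,d_m;q)$ from (4). The same argument shows that $V^*$ is Lipschitz in $\|\cdot\|_P$.

Second, a rule that sees $M$ labeled points identifies a uniformly chosen member of a set of $J$ outcome models with probability at most $2^M/J$. Indeed, given the features and its own randomness, the rule has at most $2^M$ possible outputs.

*Proof of Theorem 5.* Let $M=\lceil\varepsilon^{-10}K^2n\rceil$. Theorem 1 and (14) give a learner with $\mathbf E_m\|\hat q-m\|_P^2\le C_1\varepsilon$ on $\mathcal M$. By Markov's inequality, it identifies each member of a $3\sqrt{C_1\varepsilon}$-separated subset with probability at least $1/2$. Such a subset has at most $2^{M+1}$ members, and a maximal one is a net.

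Conversely, let $\hat q$ be the least squares choice from a minimal $\varepsilon$-net, based on $n_0=\lfloor\varepsilon^7n\rfloor$ points. The oracle inequality for least squares over a finite bounded class [Györfi *et al.*, 2002, Theorem 7.1] gives
$$\mathbf E_m\|\hat q-m\|_P^2\le2\varepsilon^2+C\{1+H(\varepsilon)\}/n_0\le C\varepsilon^2.$$
Use the plan $(\hat q,d_{\hat q})$, and apply (14) and Proposition 1. ∎

*Proof of Proposition 2.* Take $m$ uniform on $m_1,\dots,m_J$, and let $q$ be its posterior mean given $M$ points. The matrices $A_{m_j}$ and $A_q$ are all equal, and $\Lambda$ is affine in $m$. By (14), every learner has average value of $\operatorname{tr}V$ at least $\mathbf EV^*(q)$.

Let $m'$ be a fresh draw from the posterior. Then
$$\mathbf E\|q-\bar m\|_P^2=\mathbf EP[(m-\bar m)(m'-\bar m)]\le\varepsilon^2+2^M/J\le2\varepsilon^2.$$
Since $V^*$ is Lipschitz, $\mathcal L_M\ge V^*(\bar m)-C\varepsilon$. Theorem 4 completes the proof. ∎
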